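# Exact Accuracy Thresholds of the Multiplicative Gradient Algorithm with Skipped or Damped Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplicative gradient (MG) algorithm solves the log-optimal investment problem with $n$ stocks at the rate $\ln(n)/t$, for both the averaged and the last iterate. We determine how much of this guarantee survives when coordinate updates may be skipped or damped, with every coordinate keeping a fraction $\lambda\in(0,1)$ of its updates in every time window. In the worst case over instances and such schedules, and from the uniform starting point, there is an exact accuracy threshold. Any fixed gap above it is reached in $O(\ln n)$ iterations, while any fixed gap below it can require $\exp(n^{1/2-o(1)})$ iterations. The ergodic and non-ergodic thresholds differ: as $\lambda\to1$, they behave as $(1-\lambda)^2/8$ and $(1-\lambda)^2/2$, respectively.

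## 1 Introduction

We study the problem

$$(P):\quad f^*:=\max_{x\in\Delta_n}\Big\{f(x):=\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\},$$

where $\Delta_n$ is the probability simplex, the weights $p_j>0$ sum to one, and the matrix with rows $a_j\in\mathbb R^n_+$ has no zero row or column. In log-optimal investment [1], $x$ is a portfolio and $a_j$ lists the returns in scenario $j$. The same problem arises in emission tomography and in the estimation of mixture weights [2]. We write $\delta(x):=f^*-f(x)$ and always start from $x^0=(1/n,\dots,1/n)$.

The MG algorithm is the iteration $x_i^{t+1}=x_i^t\nabla_if(x^t)$. With $\bar x^t:=(t+1)^{-1}\sum_{k=0}^tx^k$, Zhao [3] showed that

$$\max\{\delta(\bar x^t),\delta(x^t)\}\le\frac{\ln n}{t+1}.\tag{1}$$

The proof adds up the logarithmic growth of the coordinates, and it uses the fact that all of them move at the same speed. To see how far (1) extends without this property, consider

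$$x_i^{t+1}=\frac{x_i^t\,\nabla_if(x^t)^{\eta_i^t}}{Z_t},\qquad Z_t:=\sum_{i=1}^nx_i^t\,\nabla_if(x^t)^{\eta_i^t},\qquad \eta_i^t\in[0,1].\tag{2}$$

Fix $\lambda\in(0,1)$. We call the schedule $(\eta_i^t)$ *$\lambda$-admissible* if

$$\sum_{t\in I}\eta_i^t\ge\lfloor\lambda|I|\rfloor\quad\text{for every } i \text{ and every interval } I \text{ of iterations}.\tag{3}$$

This covers step-sizes in $[\lambda,1]$. It also covers updating each coordinate at least once in any $q$ consecutive iterations ($\lambda=1/q$), and skipping it at most once in any $q$ consecutive iterations ($\lambda=1-1/q$).

Let $\theta:=1-\lambda$ and $\rho(v):=\min\{v,\lambda v\}$. Let $\mathcal V$ be the set of finitely valued random variables $V$ with $\mathbb Ee^{-V}\le1$ and $\mathbb E\rho(V)\le0$, and define

$$\bar\psi:=\sup_{V\in\mathcal V}\big(-\ln\mathbb Ee^{-V}\big),\qquad\psi:=\sup_{V\in\mathcal V}\mathbb EV.\tag{4}$$

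We prove that $\bar\psi$ and $\psi$ are the exact ergodic and non-ergodic thresholds of (2). Any fixed gap above the threshold is reached in $O(\ln n)$ iterations, on all instances and under all admissible schedules (Theorem 1). For any fixed gap below it, some instance and admissible schedule need $\exp(n^{1/2-o(1)})$ iterations (Theorem 2). The ergodic threshold is the logarithm of Specht's ratio [4]:

$$\bar\psi=\omega-1-\ln\omega,\qquad\omega:=\frac{\lambda\ln(1/\lambda)}{1-\lambda}.\tag{5}$$

| | $\lambda\to1$ | $\lambda=1/2$ (numerically) | $\lambda\to0$ |
|---|---|---|---|
| ergodic, $\bar\psi$ | $\sim\theta^2/8$ | $0.060$ | $\sim\ln(1/\lambda)$ |
| non-ergodic, $\psi$ | $\sim\theta^2/2$ | $0.244$ | $\sim1/(e\lambda)$ |

In particular, for each $\lambda<1$, no bound of the form $\mathrm{poly}(n)/t^\alpha$ with $\alpha>0$ holds for all admissible schedules.

The synchronous rate has been extended to symmetric cones [5] and explained through mirror descent [6, 7]; Chu and Li [7] trace it back to Iusem [8]. For general entropy-smooth problems, the order $1/t$ is optimal in high dimension [9]. Partial EM updates appear in [10, 11]. Closest to our model, Kolumbus, Levy and Nisan [12] proved convergence of the related proportional response dynamics under adversarial activation, and left the rate open. Long stalls are known near saddle points [13], for softmax policy gradient [14], and for Bregman methods near the boundary [15]. These rely on a nonconvex objective or a starting point near the boundary, whereas $(P)$ is a convex problem and $x^0$ is the center of the simplex.

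## 2 Convergence Analysis

We write $v_\pm:=\max\{\pm v,0\}$, and begin with the two thresholds.

**Lemma 1.** Formula (5) holds, and $0<\bar\psi<\psi\le\theta/(e\lambda)$. The suprema in (4) are unchanged if we require $\mathbb E\rho(V)<0$. Moreover, if $V$ is finitely valued and $\mathbb E\rho(V)\le E$ with $E\ge0$, then

1. $-\ln\mathbb Ee^{-V}\le\bar\psi+E/\lambda$;
2. $\mathbb EV\le\psi+\psi E/(\lambda\bar\psi)$, provided that $\mathbb Ee^{-V}\le1$.

**Proof.** Note that $\lambda<\omega<1$, and put $c_0:=e^{1-\omega}$. For $c>0$ we have $e^{-v}+cv\ge c(1-\ln c)$, with equality at $v=-\ln c$. The right side equals $c_0\omega$ for both $c=c_0$ and $c=\lambda c_0$. Hence

$$e^{-v}+c_0\rho(v)\ge c_0\omega,$$

with equality at $v=\omega-1<0$ and at $v=\omega/\lambda-1>0$. So $\mathbb E\rho(V)\le0$ implies $\mathbb Ee^{-V}\ge c_0\omega$. Equality holds for the variable $\bar V$ that is supported on these two points and has $\mathbb E\rho(\bar V)=0$. Since $c_0\omega<1$, this proves (5), and Jensen's inequality gives $\bar\psi<\mathbb E\bar V\le\psi$. Applying the same bound to $V-E/\lambda$ proves part 1.

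For $V\in\mathcal V$ we have $\lambda\mathbb EV\le\theta\,\mathbb EV_-\le\theta\,\mathbb Ee^{-V}/e$, which bounds $\psi$.

Finally, $V^0:=\bar V-\bar\psi$ satisfies $\mathbb Ee^{-V^0}=1$, $\mathbb EV^0\ge0$ and $\mathbb E\rho(V^0)\le-\lambda\bar\psi$. Mixing any law in $\mathcal V$ with a small amount of the law of $V^0$ makes the constraint on $\rho$ strict. In part 2, mixing with weight $w:=E/(E+\lambda\bar\psi)$ produces a law in $\mathcal V$, so $(1-w)\mathbb EV\le\psi$. $\square$

**Remark 1.** Replacing $V$ by its conditional means on $\{V<0\}$ and $\{V\ge0\}$ shows that two values suffice in (4). Pinsker's inequality gives $\mathbb EV_-\le\mathbb E(e^{-V}-1)_+\le\sqrt{\mathbb EV/2}$, so $\psi\le\theta^2/(2\lambda^2)$. The equiprobable values $\sigma^2/2\pm\sigma$, with $\sigma=2\theta/(1+\lambda)$, give $\psi\ge2\theta^2/(1+\lambda)^2$. For fixed $p<1/e$ and small $\lambda$, the values $-1$ and $p/(\lambda(1-p))$, with probabilities $p$ and $1-p$, give $\psi\ge p\theta/\lambda$. These bounds and (5) yield the asymptotics in the table.

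The next lemma adapts Cover's ascent inequality [1, Theorem 1] to (2). Let $d_t:=f(x^{t+1})-f(x^t)$.

**Lemma 2.** With $r_i:=\nabla_if(x^t)^{\eta_i^t}$, we have $d_t\ge\sum_ix_i^t(r_i\ln r_i-r_i+1)\ge0$, and

$$-d_t-\sqrt{d_t}\le\ln Z_t\le\sqrt{d_t},\qquad\sum_jp_j\Big(\ln\frac{a_j^\top x^{t+1}}{a_j^\top x^t}\Big)_-\le3\sqrt{d_t}.$$

**Proof.** Drop the index $t$, and put $g_i:=\nabla_if(x)$ and $\tilde x_i:=x_ir_i$. By concavity of the logarithm,

$$\ln\frac{a_j^\top\tilde x}{a_j^\top x}\ge\sum_i\frac{a_{ji}x_i}{a_j^\top x}\ln r_i.\tag{6}$$

Since $r_i$ lies between $1$ and $g_i$, averaging over $j$ gives

$$d+\ln Z\ge\sum_ix_ig_i\ln r_i\ge\sum_ix_ir_i\ln r_i\ge Z\ln Z.$$

The first claim follows from $\ln Z\le Z-1$. We also get $d\ge(Z-1)\ln Z$, which is at least $\ln^2Z$ if $Z\ge1$, and at least $\ln^2Z/(1+|\ln Z|)$ otherwise. This proves the second claim.

By (6), the $p$-average of the negative part of its left side is at most

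$$\sum_{r_i<1}x_ig_i\ln(1/r_i)\le\sum_{r_i<1}x_i(1-r_i)\le\sqrt{2d},$$

where we used $r\ln r-r+1\ge(1-r)^2/2$ for $r\le1$. Normalization adds at most $(\ln Z)_+\le\sqrt d$. $\square$

Let $x^*$ be optimal. The KKT conditions give $\nabla_if(x^*)\le1$, with equality if $x_i^*>0$ (see [3, Lemma 1]). For such $i$, the numbers $q_{ij}:=p_ja_{ji}/a_j^\top x^*$ sum to one over $j$, and $\sum_ix_i^*q_{ij}=p_j$. Following the proof of [3, Lemma 3], define

$$V_i(x):=\sum_jq_{ij}\ln\frac{a_j^\top x^*}{a_j^\top x}.$$

Jensen's inequality yields

$$V_i(x)\le\ln\nabla_if(x),\qquad\sum_ix_i^*V_i(x)=\delta(x),\qquad\sum_ix_i^*e^{-V_i(x)}\le\langle\nabla f(x^*),x\rangle\le1.\tag{7}$$

**Lemma 3.** Under (3), for all $t\ge0$,

$$\sum_ix_i^*\Big(\frac1{t+1}\sum_{k=0}^t\rho\big(V_i(x^k)\big)\Big)_+\le E_t:=\frac{2\ln n}{t+1}+4\sqrt{\frac{\ln n}{t+1}}.$$

**Proof.** Write $V^k:=V_i(x^k)$. We have $\eta_i^kV^k\ge\rho(V^k)+(\eta_i^k-\lambda)V^k_+$. Each maximal interval of $\{k\le t:V^k>v\}$ contributes at least $-1$ to $\sum(\eta_i^k-\lambda)$. Integrating over $v>0$ gives

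$$\sum_{k=0}^t(\eta_i^k-\lambda)V^k_+\ge-V^0_+-\sum_{k<t}(V^{k+1}-V^k)_+.$$

Also, $\ln n\ge\ln(x_i^{t+1}/x_i^0)\ge\sum_{k\le t}(\eta_i^kV^k-\ln Z_k)$, and $V^0\le\ln n$ because $x^*\le nx^0$. Therefore

$$\sum_{k=0}^t\rho(V^k)\le2\ln n+\sum_{k\le t}\sqrt{d_k}+\sum_{k<t}(V^{k+1}-V^k)_+.$$

The right side is nonnegative. By Lemma 2, its $x^*$-average is at most $2\ln n+4\sum_{k\le t}\sqrt{d_k}$. Now use the Cauchy–Schwarz inequality and $\sum_kd_k\le\delta(x^0)\le\ln n$. $\square$

These lemmas give the upper bounds.

**Theorem 1.** For every instance of $(P)$, every $\lambda$-admissible schedule and all $t\ge0$, the iterates of (2) from the uniform point satisfy:

1. Ergodic bound: $\delta(\bar x^t)\le\bar\psi+E_t/\lambda$.
2. Non-ergodic bound: $\delta(x^t)\le\psi+\psi E_t/(\lambda\bar\psi)$.

**Proof.** The function $e^{-V_i}$ is a weighted geometric mean of linear functions, so it is concave. Thus $V_i(\bar x^t)\le-\ln\mathbb Ee^{-V_i(x^k)}$, with $k$ uniform on $\{0,\dots,t\}$. Apply part 1 of Lemma 1 for each $i$, average with weights $x_i^*$, and use (7) and Lemma 3. This proves the first part.

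For the second part, let $V:=V_i(x^k)$, where in addition $i$ is drawn from $x^*$. Then $\mathbb Ee^{-V}\le1$ and $\mathbb E\rho(V)\le E_t$. Since $\delta(x^k)$ is non-increasing, $\mathbb EV\ge\delta(x^t)$. Apply part 2 of Lemma 1. $\square$

**Remark 2.** On each fixed instance, $\delta(x^t)\to0$ under (3), so the thresholds are a non-asymptotic phenomenon. Indeed, monotonicity keeps each $a_j^\top x^t$ away from zero. Since $d_t\to0$, Lemma 2 and (3) give $Z_t\to1$, $x^{t+1}-x^t\to0$ and $x_i^t(\nabla_if(x^t)-1)\to0$. Each limit point therefore maximizes $f$ on its own face. By strict concavity of the logarithm, $(a_j^\top x^t)_j$ has finitely many limit points, and hence converges. If the limiting gradient had an entry above one, that coordinate would diverge. So every limit point is optimal.

## 3 Lower-Bound Analysis

Fix $\varepsilon\in(0,1/10)$ and $V\in\mathcal V$ with $\mathbb E\rho(V)=-4\kappa<0$, and put $\xi:=e^{-V}$. We construct a long chain of portfolios whose returns are distributed roughly as $\xi$, and whose objective values are almost equal. A target portfolio has return one in every scenario.

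As the algorithm moves along the chain, the growth rate of each unused stock oscillates. The schedule slows a stock down while it grows, and the condition $\mathbb E\rho(V)<0$ then keeps the target stocks negligible. The main difficulty is to do the same for the stocks of the chain itself, from the moment that they are abandoned. Lemma 4 handles long time lags and Lemma 5 handles short ones. Rare scenarios then bring in each portfolio at the right time.

Below, $s$ plays the role of $\ln t$, and $C$ denotes constants that depend only on $V$ and $\lambda$. The first lemma is proved in Appendix A.

**Lemma 4.** For all $\varepsilon_1,\Pi\in(0,1)$, there are $L_0>0$ and a process $(X(s))_{s\in\mathbb R}$ on a finite probability space with the following properties.

1. $X$ is Lipschitz and $\Pi$-periodic, with values in $[\min\xi,\max\xi]$. For all $s$, $\mathbb E\ln X(s)=-\mathbb EV$ and $\mathbb EX(s)\le\mathbb E\xi$.
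2. For each $s$ there is a family $\mathcal G(s)$ of disjoint events, of total probability at least $1-\varepsilon_1$. Each $G\in\mathcal G(s)$ has a length $L_G\in[L_0,\Pi]$ such that, on $G$, we have $X(u)=X(s)$ for $u\in[s-L_0,s+L_G]$. Moreover, $g_G(u):=\mathbb E[X(s)/X(u)\mid G]$ satisfies
$$\int_{s+L_G}^{s+L}\big(\rho(\ln g_G(u))+3\kappa\big)\,du\le\varepsilon_1L,\qquad\forall L\in[L_G,\Pi].$$
3. There is a family $\mathcal G(*)$ of single outcomes, of total probability at least $1-\varepsilon_1$. On each $G\in\mathcal G(*)$, the function $g_G(u):=1/X(u)$ satisfies $\int_0^\Pi\rho(\ln g_G(u))\,du\le-3\kappa\Pi$.

For any of these families, let $G_0$ be the complement of its union, and set

$$\pi_G:=\frac{\Pr(G)}{1-\Pr(G_0)},\qquad\phi_G:=\mathbf 1_{G_0}+\varepsilon_1\mathbf 1_{G_0^c}+(1-\varepsilon_1)\frac{\mathbf 1_G}{\pi_G}.$$

Then $\phi_G\ge\varepsilon_1$, $\mathbb E\phi_G=1$ and $\sum_G\pi_G\phi_G=1$. Put $\hat g_G(u):=\mathbb E[\phi_GX(s)/X(u)]$, where $X(*):=1$. We have

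$$|\ln\hat g_G-\ln g_G|\le C\varepsilon_1.\tag{8}$$

If $|u-s|\le L_0$, then $X(s)/X(u)=1$ outside $G_0$, so $\hat g_G(u)=\mathbb E[X(s)/X(u)]$. The logarithm of this ratio has mean zero and is Lipschitz in $u$. Hence, for a constant $C_X$ depending on the process,

$$0\le\ln\hat g_G(u)\le C_X(u-s)^2\qquad\text{if }|u-s|\le L_0.\tag{9}$$

Next we introduce small waves, each of which offsets the second-order effect of the slower ones. This way of correcting errors by ever faster oscillations is borrowed from Nash [16]. Let $1/\tau$ be an even integer, and define

$$\sigma_j:=\tau^{j+11},\qquad v_j:=40(j+2)\sigma_{j-4}^2,\qquad A_j:=300\,v_{j-1}/\theta.$$

We fix the constants in the following order.

- Take $\tau\le\theta/2400$ so small that $\sum_{j\ge0}A_j/\sigma_j\le1/2$ and $10v_0+2A_0\le\min\{3\kappa,\varepsilon\}$. Note that $A_{j+1}\le A_j/2$.
- Take $\varepsilon_1$ and $\Pi$ sufficiently small compared with $v_0$, and apply Lemma 4.
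- Take $\ell_0\le L_0$ sufficiently small compared with $v_0\Pi$, and such that $C_X\ell_0^2\le\sigma_0^2$.

For $j\ge0$ and $r\in\mathbb Z_4$, let $\ell_j:=\ell_0\tau^j$ and

$$W_j(s):=\sin\frac{2\pi s}{\ell_{j+3}},\qquad I_{j,r}:=\{s:\lfloor s/\ell_j\rfloor\equiv r\bmod4\},\qquad z_{j,r}:=\sigma_jW_j\mathbf 1_{I_{j,r}}.$$

Let $z(s)$ collect these waves over finitely many levels $j$. Level $i$ contributes at most $40\sigma_i^2\min\{1,|s-s'|/\ell_{i+3}\}^2$ to $\|z(s)-z(s')\|_2^2$. Summing over $i$, and setting $\ell_{-1}:=\infty$, we obtain

$$\|z(s)-z(s')\|_2^2\le v_j\qquad\text{if }j\ge0\text{ and }|s-s'|\le\ell_{j-1}.\tag{10}$$

**Lemma 5.** Let $0\le j<J$, and let $h:=\sum_{i=j}^JA_iW_i\mathbf 1_{I_{i,r_i}}$ with arbitrary $r_i\in\mathbb Z_4$. If $s'-s\ge\ell_j$, then for either sign,

$$\int_s^{s'}e^u\rho(\pm h(u))\,du\le-10v_j(e^{s'}-e^s).$$

**Proof.** Put $M:=e^{s'}-e^s\ge e^{s'}\ell_j/2$. Let $\eta(u):=\lambda$ where $\pm W_{j+1}(u)>0$, and $\eta(u):=1$ elsewhere. Then $\rho(\pm h)\le\pm\eta h$.

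Over each interval $[k\ell_{i+3},(k+1)\ell_{i+3}]$, the mean of $\pm\eta W_i$ is $-\theta/\pi$ if $i=j+1$. For all other $i$ it is zero, since $1/\tau$ is even. Thus

$$\pm\eta h=-\frac\theta\pi A_{j+1}\mathbf 1_{I_{j+1,r_{j+1}}}+\sum_{i=j}^JA_iP_i,$$

where $|P_i|\le2$ and $P_i$ has mean zero on each such interval.

The second mean value theorem gives $|\int_s^{s'}e^uP_i\,du|\le2\ell_{i+3}e^{s'}$. So the last sum contributes at most $8A_j\tau^3M\le v_jM$. In the same way,

$$\int_s^{s'}e^u\mathbf 1_{I_{j+1,r_{j+1}}}\,du\ge M/4-\ell_{j+1}e^{s'}\ge M/8.$$

The claim follows from $\theta A_{j+1}/(8\pi)\ge11v_j$. $\square$

**The chain.** Let $K$ be a large integer, let $n$ be large compared with $K$, and put $N:=\lfloor n^{1-\varepsilon/4}\rfloor$. From now on, constants in $O(\cdot)$ and $\asymp$ depend only on the quantities fixed before $K$, and $o(1)$ tends to zero uniformly as $K\to\infty$. For $K\le k\le N$, define

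$$t_k:=\lfloor\exp(k^{1/(2+3\varepsilon)})\rfloor,\quad s_k:=\ln t_k,\quad\mu_k:=-s_k^{-\varepsilon},\quad J_k:=\min\{j\ge0:\ell_j\le s_k^{-1-2\varepsilon}\}.$$

Then

$$s_{k+1}-s_k\asymp s_k^{-1-3\varepsilon},\qquad\mu_{k+1}-\mu_k\asymp s_k^{-2-4\varepsilon},\qquad\ell_{J_k}\asymp s_k^{-1-2\varepsilon},\qquad k\le s_k^3.\tag{11}$$

We number the iterations from $t_K$ instead of $0$, and call $[t_k,t_{k+1})$ *phase $k$*.

Let $z$ contain the levels $0,\dots,J_N$. For $K\le l\le N$, let $w_l$ be the vector with entry $A_j/\sigma_j$ at position $(j,\lfloor s_l/\ell_j\rfloor+2\bmod4)$ for each $j\le J_l$, and zeros elsewhere. Then $\|w_l\|_1\le1/2$. The function $h_l:=\langle w_l,z\rangle$ has the form in Lemma 5, and its level-$j$ term vanishes within distance $\ell_j$ of $s_l$.

A scenario consists of an outcome from Lemma 4 and an independent uniform sign vector $\chi$, with one entry per wave. A stock is a positive random variable $c_i$, namely its return. Put

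$$y_l:=X(s_l)\exp\big(\mu_l-\langle\chi,z(s_l)\rangle\big).$$

The groups $S_K,\dots,S_N$ and the target group $S_*$ consist of the following stocks:

$$\begin{aligned}S_l:&\quad c_i:=y_l\,\phi_G\,(1\pm\langle\chi,w_l\rangle),&&\pi_i:=\pi_G/2,&&i=(l,G,\pm),\ G\in\mathcal G(s_l);\\ S_*:&\quad c_i:=\phi_G,&&\pi_i:=\pi_G,&&i=(*,G),\ G\in\mathcal G(*).\end{aligned}$$

Groups with an index outside $[K,N]$ are empty. Each group has $O(1)$ stocks, and $c_i\asymp1$ and $\pi_i\asymp1$. Moreover, $\sum_{i\in S_l}\pi_ic_i=y_l$ and $\sum_{i\in S_*}\pi_ic_i=1$. Define

$$f_0(x):=\mathbb E\ln\sum_ix_ic_i,\qquad F_k:=\mathbb E\ln y_k=\mu_k-\mathbb EV,\qquad\gamma_i(k):=\ln\mathbb E[c_i/y_k].$$

Thus $\gamma_i(k)$ is the value of $\ln\nabla_if_0$ at the $k$-th portfolio of the chain.

**The schedule.** Let $H_i$ be continuous and linear on each phase $k$, with slope $\lambda$ if $\gamma_i(k)>0$ and slope $1$ otherwise. After $t_N$ its slope is $1$. We use either of the schedules

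$$\eta_i^t:=H_i(t+1)-H_i(t)\in\{\lambda,1\}\qquad\text{or}\qquad\eta_i^t:=\lfloor H_i(t+1)\rfloor-\lfloor H_i(t)\rfloor\in\{0,1\}.\tag{12}$$

Both are $\lambda$-admissible. Let $\tilde\gamma_i(u):=\gamma_i(k)$ for $u\in[s_k,s_{k+1})$. The intended change of $\ln x_i$ between iterations $t'$ and $t$ is

$$\Gamma_i(t',t):=\int_{\ln t'}^{\ln t}e^u\rho(\tilde\gamma_i(u))\,du.$$

**Lemma 6.** For large $K$, the following hold whenever the indices lie in $[K,N]$ and $t\le t_N$.

1. If $i\in S_l$, then $\gamma_i(l)=0$, $\gamma_i(l-1)\ge2s_l^{-3}$ and $\gamma_i(l+1)<0$.
2. If $i\in S_l$ and $t\ge t_{l+1}$, then $\Gamma_i(t_{l+1},t)\le-s_l^{-3}(t-t_{l+1})$.
3. For every stock $i$ and all $t\ge t_K$, we have $\Gamma_i(t_K,t)\le t_K-2v_0t$.

**Proof.** Let $i=(l,G,\pm)$ and $\hat z:=z(s_k)-z(s_l)$. Averaging over $\chi$ gives

$$\gamma_i(k)=\mu_l-\mu_k+\ln\hat g_G(s_k)+\sum_\nu\ln\cosh\hat z_\nu+\ln\Big(1\pm\sum_\nu w_{l,\nu}\tanh\hat z_\nu\Big).$$

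This is zero for $k=l$. For $k=l-1$ the last term vanishes, since $s_l-s_{l-1}\le\ell_{J_l}$. Then (9) and (11) give $\gamma_i(l-1)\ge2s_l^{-3}$.

For general $k$, we use $\langle w_l,\hat z\rangle=h_l(s_k)$, $\ln\cosh u\le u^2/2$ and $|\tanh u-u|\le|u|^3/3$ to get

$$\gamma_i(k)\le\mu_l-\mu_k+\ln\hat g_G(s_k)+\|\hat z\|_2^2\pm h_l(s_k).\tag{13}$$

*Long lags.* The functions $\ln g_G$ and $h_l$ are $O(1)$-Lipschitz, and $\mu_l-\mu_k=o(1)$. So (8), (10) and (13) give

$$\tilde\gamma_i\le\ln g_G\pm h_l+3v_0.$$

Consider $[s,s']\subseteq[s_K,s_N]$ with $s\in s_l+\Pi\mathbb Z$ and $\ell_0\le s'-s\le\Pi$, and put $M:=e^{s'}-e^s$. We bound the integral of $e^u\big(\rho(\ln g_G\pm h_l)+10v_0\big)$ in two parts.

- Up to $\min\{s',s+L_G\}$ we have $\ln g_G=0$, so this part is nonpositive by Lemma 5 with $j=0$.
- On the rest, $|h_l|+10v_0\le3\kappa$. By part 2 of Lemma 4, this part is at most $(\varepsilon_1+C\Pi)e^s(s'-s)\le2v_0M$. The term $C\Pi$ accounts for the variation of $e^u$.

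Thus $\int_s^{s'}e^u\rho(\tilde\gamma_i)\,du\le-5v_0M$. A longer interval can be cut into periods and a remainder. A remainder shorter than $\ell_0$ costs at most $C\ell_0e^{s'}$, which the preceding period absorbs by the choice of $\ell_0$. Hence, within $[s_K,s_N]$,

$$\int_s^{s'}e^u\rho(\tilde\gamma_i)\,du\le-4v_0(e^{s'}-e^s)\qquad\text{if }s\in s_l+\Pi\mathbb Z\text{ and }s'\ge s+\ell_0.\tag{14}$$

For a target stock, similarly, $\tilde\gamma_i\le\ln g_G+3v_0$. Part 3 of Lemma 4 then gives the inequality in (14) over any whole number of periods.

For either kind of stock, the incomplete periods at the two ends of $[s_K,\ln t]$ cost at most $C\Pi t$. Therefore $\Gamma_i(t_K,t)\le-4v_0(t-t_K)+C\Pi t$, which proves part 3.

For part 2, put $L:=\ln t-s_l$ and $J:=J_l$, and note that $\Gamma_i(t_{l+1},t)=\Gamma_i(t_l,t)$. If $L>\ell_0$, the claim follows from (14).

*Intermediate lags.* Suppose that $\ell_j<L\le\ell_{j-1}$ with $1\le j<J$. The levels of $h_l$ below $j$ vanish on $[s_l,\ln t]$, and the sum of the others is $O(v_j/\ell_j)$-Lipschitz. By (11), replacing $h_l(s_k)$ with $h_l(u)$ within a phase costs $O(v_js_l^{-\varepsilon})\le v_j$. So (9), (10) and (13) give $\tilde\gamma_i\le3v_j\pm h_l$ on this interval. Lemma 5 yields $\Gamma_i(t_l,t)\le-7v_j(t-t_l)$, and $v_j\ge v_J\ge s_l^{-3}$.

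*Short lags.* Suppose that $0<L':=s_k-s_l\le\ell_{J-1}$. Then $|h_l(s_k)|\le A_J$, and $h_l(s_k)=0$ if $L'\le\ell_J$. Together with (9) and (10), this shows that the last three terms in (13) are

$$O\big(L'^2\ln(1/L')\big)=O\big(L's_l^{-1-2\varepsilon}\ln s_l\big).$$

On the other hand, $\mu_k-\mu_l\asymp L's_l^{-1-\varepsilon}$. Hence $\gamma_i(k)\le-(\mu_k-\mu_l)/2\le-s_l^{-3}$. This proves part 2 for $L\le\ell_{J-1}$, and also $\gamma_i(l+1)<0$. $\square$

**The instance.** It remains to make each group enter on time. Put $\zeta_l:=\exp(-t_l^{1/4})$. For each $i\in S_l$ with $K<l\le N$, define a *timer* vector $b_i$. Its entry at $i$ is a parameter $\beta_i\in[1,\zeta_l^{-3/2}]$, its entries on $S_{l-1}$ equal $\zeta_l$, and its other entries equal one. With $\circ$ denoting the entrywise product, let

$$f(x):=(1-P)f_0(x)+\sum_{l=K+1}^N\sum_{i\in S_l}\zeta_l^2f_0(b_i\circ x),\qquad P:=\sum_{l=K+1}^N|S_l|\zeta_l^2.\tag{15}$$

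This is an instance of $(P)$ with $m=O(N\cdot16^{J_N})=O(N^2)$, so $m\le n^2$. Uniformly on the simplex, $f=f_0+o(1)$.

To obtain $n$ variables, we duplicate stocks, together with their timer entries and schedules. Each stock of $S_l$ with $l>K$ gets $\lceil ne^{-2t_l}\rceil$ copies, and each target stock gets one. The remaining coordinates are shared among $S_K$ in the proportions $\pi_i$, up to rounding. Copies evolve identically, so we let $x_i$ denote their total mass. The uniform starting point then satisfies

$$\sum_{i\notin S_K}x_i^{t_K}\le e^{-t_K},\qquad x_i^{t_K}\ge e^{-2t_l}\quad(i\in S_l),\qquad x_i^{t_K}=\pi_i+o(1)\quad(i\in S_K).\tag{16}$$

Call $x$ *$k$-good* if its mass outside $S_{k-1}\cup S_k$ is at most $1/t_k$. For such $x$, put $R:=\sum_ix_ic_i/y_k\asymp1$. Part 1 of Lemma 6 gives $\mathbb ER\le1+O(1/t_k)$. Since $R-1-\ln R\asymp(R-1)^2$, there is a constant $c>0$ with

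$$F_k-f_0(x)=-\mathbb E\ln R\ge c\,\mathbb E(R-1)^2-O(1/t_k).\tag{17}$$

The last lemma says that the algorithm follows the chain. Its proof is in Appendix B.

**Lemma 7.** For large $K$ and either schedule in (12), the parameters $\beta_i$ can be chosen so that $x^t$ is $k$-good throughout phase $k$, for all $K\le k<N$.

We can now match both parts of Theorem 1.

**Theorem 2.** Let $\lambda\in(0,1)$, $\varepsilon\in(0,1/10)$ and $n\ge n_0(\lambda,\varepsilon)$, and put $T:=\lfloor\exp(n^{1/2-\varepsilon})\rfloor$. Each of the following holds for some instance of $(P)$ with $n$ variables and $m\le n^2$, and some $\lambda$-admissible schedule, when (2) starts from the uniform point.

1. Ergodic bound: $\delta(x)\ge\bar\psi-\varepsilon$ for every $x$ in the convex hull of $x^0,\dots,x^T$.
2. Non-ergodic bound: $\delta(x^t)\ge\psi-\varepsilon$ for all $t\le T$.

The schedule can be required to take values in $\{0,1\}$, or alternatively in $\{\lambda,1\}$.

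**Proof.** Use (15) with the parameters from Lemma 7. Since $(1-\varepsilon/4)/(2+3\varepsilon)>1/2-\varepsilon$, we have $t_N-t_K>T$ for large $n$. The target portfolio has $f_0=0$, so $f^*\ge-o(1)$.

Let $t$ lie in phase $k$. By (17), $f_0(x^t)\le F_k+o(1)$, and so

$$\delta(x^t)\ge\mathbb EV-o(1).$$

Monotonicity of $f$ and (16) give $f_0(x^t)\ge F_K-o(1)\ge F_k-o(1)$. Hence (17) also gives $\mathbb E|R-1|=o(1)$, and therefore

$$\mathbb E\sum_ix_i^tc_i\le\mathbb Ey_k+o(1)\le e^{v_0}\,\mathbb E\xi+o(1).$$

This bound is linear in $x^t$, so it holds on the convex hull of the iterates. By Jensen's inequality, every $x$ in that hull satisfies

$$\delta(x)\ge-\ln\mathbb Ee^{-V}-v_0-o(1).$$

Recall that $v_0\le\varepsilon/10$. By Lemma 1, we may choose $V$ within $\varepsilon/2$ of the relevant supremum in (4). Taking $K$ large, and then $n$ large, completes the proof. $\square$

**Remark 3.** The schedule in Theorem 2 is chosen together with the instance, and our $n_0$ is very large. We do not claim that the exponent $1/2$ is optimal. Independent random skipping has no threshold. Indeed, if the $\eta_i^t$ are independent Bernoulli($\lambda$) variables, then $\mathbb E\ln Z_t\le\ln\mathbb EZ_t=0$. Telescoping $\sum_ix_i^*\ln x_i^t$, with (7) and Lemma 2, then gives $\mathbb E\delta(x^t)\le\ln(n)/(\lambda(t+1))$.

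## A Proof of Lemma 4

Choose $\alpha\in(0,1)$ with $\alpha\max\xi\le\kappa\min\xi$, and then $B\ge1$ with $(1-\alpha)^B\le\varepsilon_1/3$. Next choose, in this order, a small $\varepsilon_2>0$, a large integer $M$ and a large integer $R$. We construct a process of period $Q:=R^{B+1}$ with $L_0=1$. Rescaling time then gives period $\Pi$.

For each level $b=0,\dots,B$, divide $\mathbb Z_Q$ into consecutive cells of length $R^b$, so that the partitions are nested. Each cell carries a copy of $\xi$, called its value, and a flag. Flags at level $0$ are always on, and the others are on with probability $\alpha$. Let $U$ be uniform on $\mathbb Z_Q$. All these variables are independent. We say that a cell contains the integer time $u$ if it contains $u+U$.

Let $X_b(u)$ be the value of the highest flagged cell of level at most $b$ that contains $u$. Given $U$, it has the law of $\xi$. Put $X(s):=X_B(u)$ for $s\in[u,u+1-\varepsilon_2]$, and interpolate $\ln X$ linearly on the remaining intervals. Part 1 follows, using the arithmetic–geometric mean inequality for $\mathbb EX(s)$.

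For part 2, we may assume by stationarity that $s\in[0,1)$. At each level, call the cell containing time $0$ *current*. Call that cell and the next $M$ cells *hidden*. Let $u_b$ be the first positive time after the current cell of level $b$, and let $u_b'$ be the first positive time after its hidden cells.

We reveal $U$, the flags of the current cells, and the flags and values of all cells that are not hidden. This determines $X_b(u)$ for $u_b'\le u\le Q-R^B$. Let $\mathcal G(s)$ consist of the atoms of the revealed information on which the following hold:

- (a) Some current cell of level at least $1$ is flagged.
- (b) For $1\le b\le B$, the current cell of level $b$ contains all times $|u|\le(M+2)R^{b-1}$.
- (c) For $0\le b\le B$ and $u_b'\le u\le Q-R^B$,
$$\Big|\sum_{u_b'\le u'<u}\big(\rho(-\ln X_b(u'))+4\kappa\big)\Big|\le\varepsilon_2u.$$

Condition (a) fails with probability at most $\varepsilon_1/3$. Condition (b) fails with probability at most $2B(M+2)/R\le\varepsilon_1/3$.

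For (c), condition on $U$. The sums over successive cells of level $b$ are independent, centered and bounded by $CR^b$. If the sum in (c) contains $k$ full cells, then $u\ge(M+k)R^b$, and a partial cell contributes at most $\varepsilon_2u/2$ for large $M$. By Hoeffding's inequality, (c) fails with probability at most

$$2(B+1)\sum_{k\ge1}\exp\big(-\varepsilon_2^2(M+k)/C\big).$$

This is at most $\varepsilon_1/3$ for large $M$, uniformly in $R$.

Fix $G\in\mathcal G(s)$, and let $b^*$ be the highest level whose current cell is flagged. On $G$, the process is constant on $[-1,u_{b^*}-1]$. So we may take $L_G:=u_{b^*}-2$, which exceeds $M$ by (b). Put $u_{B+1}:=Q-R^B$. By (b), we have $u'_{b-1}<u_b<u_b'<u_{b+1}$ for $1\le b\le B$.

Let $u\in[u_b,u_{b+1})$ be an integer, where $b^*\le b\le B$. The cells above level $b$ that contain $u$ are current and unflagged, so $X(u)=X_b(u)$. Given $G$, the value $X(s)$ is independent of $X(u)$ and has mean $\mathbb E\xi\le1$. If $u\ge u_b'$, it follows that $g_G(u)\le1/X_b(u)$. If $u<u_b'$, then neither the flag nor the value of the level-$b$ cell is revealed, and

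$$g_G(u)\le\alpha\,\mathbb E[1/\xi]+\frac{1-\alpha}{X_{b-1}(u)}\le\frac{e^\kappa}{X_{b-1}(u)}.$$

There are at most $2B$ intervals of these two kinds. Applying (c) at their endpoints gives

$$\sum_{u_{b^*}\le u'<u}\big(\rho(\ln g_G(u'))+3\kappa\big)\le4B\varepsilon_2u\qquad\text{for }u_{b^*}\le u\le Q-R^B.$$

The integrand in part 2 is bounded by $C$ in absolute value. Passing from this sum to the integral therefore costs at most $C(\varepsilon_2+1/M+1/R)L$. The three terms account for the interpolation intervals, the rounding of endpoints, and the final stretch of length at most $R^B+1$. With our choice of parameters, the total is at most $\varepsilon_1L$. This proves part 2.

Finally, let $\mathcal G(*)$ consist of the outcomes in the union of $\mathcal G(0)$. By (c) with $b=B$, the average of $\rho(-\ln X)$ over a period is at most $-4\kappa+C(\varepsilon_2+M/R)\le-3\kappa$ on each of them. $\square$

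## B Proof of Lemma 7

**Step 1: the effect of the timers.** Since $c_i\asymp1$, we have $\nabla_if_0(x)\asymp1/\|x\|_1$ and $f_0(x)=\ln\|x\|_1+O(1)$ for all nonzero $x\ge0$. Also, $f_0$ and each $\nabla_if_0$ are $O(1)$-Lipschitz in the $\ell_1$-norm on $\{x\ge0:\|x\|_1\ge1/2\}$.

On the simplex, $\|b_i\circ x\|_1\ge\zeta_l$ for $i\in S_l$. It follows that $|f|=O(1)$ and

$$-O(1)\le\ln\nabla_if(x)\le O(t_l^{1/4})\qquad(i\in S_l).\tag{18}$$

In particular, $\sum_td_t=O(1)$. By Lemma 2, over any $\Lambda$ iterations,

$$\sum_t|\ln Z_t|=O(\sqrt\Lambda).\tag{19}$$

Now let $x$ be $k$-good. For a timer $b_i$ with $i\in S_l$ and $|l-k|\ge2$, we have $\|b_i\circ x-x\|_1\le\beta_i/t_k$ and $\|b_i\circ x\|_1\ge1/2$. The sum of $\zeta_l^2\beta_i$ over all timers is $O(1)$. There are only $O(1)$ other timers, and each contributes $O(\zeta_l)=O(1/t_k)$ to $f$ and to each partial derivative, apart from the excess $\beta_i-1$ in its own entry. Therefore

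$$f(x)=f_0(x)+O(1/t_k),\tag{20}$$

$$\ln\nabla_if(x)\ge\ln\nabla_if_0(x)-O(1/t_k)\qquad(i\in S_k\cup S_{k+1}).\tag{21}$$

For (21), we also used that the timers with an entry below one at such an $i$ have total weight $O(1/t_k)$.

The excess adds $O\big(\zeta_l^2(\beta_i-1)/\langle b_i,x\rangle\big)$ to $\nabla_if(x)$, and $\langle b_i,x\rangle\ge1/2$ unless $k\in\{l-1,l\}$. Hence, for $i\in S_l$,

$$\ln\nabla_if(x)\le\ln\nabla_if_0(x)+O\big(1/t_k+\zeta_l^{1/2}\big)\qquad\text{if }k\notin\{l-1,l\}\text{ or }\beta_i=1.\tag{22}$$

For stocks without a timer, (22) always holds, and the term $\zeta_l^{1/2}$ can be dropped.

**Step 2: settling within a phase.** Let $\Lambda_k:=\lceil\sqrt{t_k}\rceil$, and consider the arrival condition

$$(\mathrm A_k):\qquad x_i^{t_k}\ge\zeta_k^4\quad\text{for all }i\in S_k.$$

Suppose that $(\mathrm A_k)$ holds and that $x^{t_k},\dots,x^t$ are $k$-good, where $t_k+\Lambda_k\le t<t_{k+1}$. We claim that

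$$\ln\nabla_if_0(x^t)=\gamma_i(k)+O(t_k^{-1/8})\qquad\text{for all }i.\tag{23}$$

For $i\in S_k$ we have $\mathbb E[c_i/y_k]=1$, so $\eta_i^u=1$ throughout phase $k$. With $R$ as in (17), Jensen's inequality gives

$$\sum_{i\in S_k}\pi_i\ln\nabla_if_0(x)\ge-\sum_{i\in S_k}\pi_i\,\mathbb E\Big[\frac{c_i}{y_k}\ln R\Big]=F_k-f_0(x).$$

We telescope $\sum_{i\in S_k}\pi_i\ln x_i^u$ over the first $\Lambda_k$ steps of the phase. By $(\mathrm A_k)$, (19) and (21),

$$\sum_{t_k\le u<t_k+\Lambda_k}\big(F_k-f_0(x^u)\big)\le4t_k^{1/4}+O(\sqrt{\Lambda_k})=O(t_k^{1/4}).$$

One of the terms is therefore at most $O(t_k^{-1/4})$. By monotonicity of $f$ and (20), so is $F_k-f_0(x^t)$. Now (17) gives $\mathbb E|R-1|=O(t_k^{-1/8})$ at $x^t$. Since $\nabla_if_0=\mathbb E[c_i/(y_kR)]$, this proves (23).

**Step 3: unused stocks stay small.** Call $t\in[t_K,t_N]$ *regular* if every earlier iterate is good for its own phase, and $(\mathrm A_k)$ holds whenever $t_k<t$. Let $t$ be regular.

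We sum (22) over the iterations before $t$. In each phase, the first $\Lambda_k$ steps cost $O(1)$ each, (23) applies to the others, and the rounding in (12) costs $O(1)$. By (11), there are at most $\ln^3t$ phases. Together with (19), these errors total $O(t^{7/8}\ln^3t)\le t^{8/9}$. So, if (22) applies to $i$ throughout $[t',t)$, then

$$\ln(x_i^t/x_i^{t'})\le\Gamma_i(t',t)+O(\zeta_l^{1/2})(t-t')+t^{8/9},$$

where the middle term is absent for target stocks. Parts 2 and 3 of Lemma 6 now yield

$$\ln x_i^t\le t^{8/9}-\frac{t-t_{l+1}}{2\ln^3t}\qquad\text{if }i\in S_l\text{ and }t\ge t_{l+1},\tag{24}$$

$$x_i^t\le x_i^{t_K}e^{t_K-v_0t}\qquad\text{if }i\in S_*,\text{ or }\beta_i=1,\text{ or }i\in S_l\text{ with }t\le t_{l-1}.\tag{25}$$

By (16), the stocks covered by (25) have total mass at most $e^{-v_0t}$.

Let $t\in[t_k,t_{k+1}]$. By (11), half of phase $k$ is longer than $t/\ln^2t$, and so is phase $k-1$ if $k>K$. There are $O(\ln^3t)$ stocks in the groups before $S_k$. Thus (24) and (25) give

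$$\sum_{i\notin S_{k-1}\cup S_k\cup S_{k+1}}x_i^t\le e^{-\sqrt t},\qquad\text{and}\qquad\sum_{i\in S_{k-1}}x_i^t\le e^{-\sqrt t}\quad\text{if }t\ge\frac{t_k+t_{k+1}}2.\tag{26}$$

**Step 4: choosing the parameters.** For $i\in S_l$ with $l>K$, define

$$\Phi_i(\beta):=\max_{t_{l-1}\le t\le t_l}\ln\big(x_i^t/\zeta_l^3\big).$$

The schedule does not depend on $\beta$, so $\Phi$ is continuous on the box of parameters. Consider the map that sends $\beta$ to the projection of $\beta-\Phi(\beta)$ onto this box. By Brouwer's theorem it has a fixed point, which we take as $\beta$. At this point,

$$\Phi_i>0\ \Longrightarrow\ \beta_i=1,\qquad\Phi_i<0\ \Longrightarrow\ \beta_i=\zeta_l^{-3/2}.\tag{27}$$

**Step 5: induction over the phases.** The time $t_K$ is regular, and $(\mathrm A_K)$ follows from (16). Suppose that $t_k$ is regular and $(\mathrm A_k)$ holds, where $k<N$. Put $\zeta:=\zeta_{k+1}$.

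At any regular $t\in[t_k,t_{k+1}]$, every $i\in S_{k+1}$ has $x_i^t\le\zeta^3$. This follows from (25) if $\beta_i=1$, and from (27) otherwise. Together with (26), it shows that $x^t$ is $k$-good. By induction on $t$, every $t\in[t_k,t_{k+1}]$ is regular, and $\Phi_i\le0$ for all $i\in S_{k+1}$. It remains to prove $(\mathrm A_{k+1})$. Fix $i\in S_{k+1}$.

Suppose that $\Phi_i<0$, so that $\beta_i=\zeta^{-3/2}$. In the second half of phase $k$, (26) gives

$$\langle b_i,x^t\rangle\le\zeta+\zeta^{3/2}+O(\zeta^3)+2e^{-\sqrt t}\le2\zeta.$$

The timer of $i$ then forces $\ln\nabla_if(x^t)\ge t_k^{1/4}/2-O(1)$. By (3) and (19), $\ln x_i^t$ increases over this half by at least a constant multiple of $t_k^{5/4}/\ln^2t_k$. At the start of this half, $\ln x_i^t\ge-O(t_k)$ by (16), (18) and (19). This contradicts $x_i^{t_{k+1}}\le1$.

Hence $\Phi_i=0$, which means that $x_i^u=\zeta^3$ for some $u\in[t_k,t_{k+1}]$. By (25), $\ln x_i^{t_k}\le-v_0t_k$. By (18) and (19), the first $\Lambda_k$ steps of the phase raise it by only $O(t_k^{3/4})$. So $u\ge t_k+\Lambda_k$.

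From time $u$ to the end of the phase, (21), (23) and part 1 of Lemma 6 give $\ln\nabla_if(x^t)\ge s_{k+1}^{-3}$. With $\Lambda:=t_{k+1}-u$, we conclude from (3) and (19) that

$$\ln\frac{x_i^{t_{k+1}}}{x_i^u}\ge s_{k+1}^{-3}(\lambda\Lambda-1)-O(\sqrt\Lambda)\ge-O(s_{k+1}^3)\ge\ln\zeta.$$

This proves $(\mathrm A_{k+1})$ and completes the induction. $\square$
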